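# Minimax Rates for Implementing the Whole Efficient Frontier of Treatment Regimes with Many Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A treatment that improves one outcome often worsens several others. A constrained optimal regime maximizes the primary outcome subject to bounds on the rest, and the efficient frontier records the best value for each vector of bounds. Because patients accept different bounds, one wants a menu that supplies a regime for every point of the frontier. We measure a menu by its largest regret or constraint violation, and determine the minimax rate up to constants. There are two treatments, $J$ outcomes and $n$ patients, with $J$ above an absolute constant and $\log(eJ)\le n$. The outcome regressions are bounded and linear, and are either known or estimated at least at the rate in question. Suppose the value functions have two bounded derivatives in the intercept of the rule. Then the rate is $J^{1/4}n^{-1/2}$ for $J\le n^{2/5}$, and $\{\log(eJn^{-2/5})/n\}^{2/5}$ for larger $J$. The lower bound holds for all procedures, even with known regressions. In that case the frontier can be drawn, and any one prespecified point implemented, with error only $\sqrt{\log J/n}$. We also obtain the rate for every Hölder smoothness $s\ge0$. It does not improve between $s=1$ and $s=2$.

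## 1 Introduction

A treatment regime maps a patient's covariates to a recommended treatment. When efficacy competes with side effects and cost, there are two common ways to select a regime. Lizotte et al. optimize weighted sums of the outcomes, for all weights at once [9]. Luedtke and van der Laan [10] and Wang et al. [18] instead bound a cost or a risk. Ruan [12] takes the second route with $J$ outcomes, using linear outcome models, linear decision rules and a Gaussian-kernel estimator of the values. That paper states a root-$n$ limit theorem for fixed $J$, fixed bounds and a fixed barrier parameter. It also lets the bounds reflect patient preference, and proposes efficient frontier plots for examining the trade-off.

To offer the whole frontier to patients, one needs a guarantee that holds for all bounds simultaneously. We ask how far root-$n$ accuracy extends to this use when there are many outcomes.

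Existing simultaneous guarantees rest on the capacity of the class of rules. Viviano and Bradic estimate a two-group Pareto frontier with error $\sqrt{v/n}$ over a class of VC dimension $v$ [17]. Súkeník and Lampert give capacity bounds that hold for all scalarizations of several objectives [13]. In our setting the VC approach gives $\sqrt{J/n}$. The closest work is by Wegel et al. [19]. They prove a lower bound on the number of labeled observations needed to learn all trade-offs when the covariate distribution is known. For Bregman losses they also give upper bounds on the number of unlabeled observations. These results do not determine the cost of an unknown covariate distribution.

We determine that cost up to constants. If the outcome regressions are known, optimizing every weighted sum needs no data. Drawing the frontier, or meeting one vector of bounds, costs at most a constant times $\sqrt{\log J/n}$. Meeting all vectors of bounds costs a power of $J$, until the rate levels off at a nonparametric one. When the weighted treatment contrasts have bounded densities, this power is $J^{1/4}$. So the VC bound can be improved, but no finite degree of smoothness removes the power.

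Some of our exponents occur in other problems. Without smoothness, our rate is the square root of Tsybakov's rate for convex aggregation [14]. The exponents $2/5$ and $s/(2s+1)$ are those of Horowitz for smoothed maximum score estimation [6, 7]. There the dimension is fixed and the regression function is unknown. In our lower bound the regressions are known, and the difficulty comes from the number of outcomes.

## 2 Methodology

### 2.1 Define menus of constrained optimal regimes

#### 2.1.1 Dataset

We observe $n$ independent copies $(X^i,A^i,Y^i)$ of $(X,A,Y)$. The covariate $X\in\mathbb R^p$ has unknown distribution $P$, and $p$ is unrestricted. The treatment is $A\in\{-1,1\}$, and $Y\in\mathbb R^J$ with $J\ge2$. Large values of $Y_1$ and small values of $Y_2,\dots,Y_J$ are preferred. We write $\mathbb P_n$ for the empirical distribution of the covariates, and set $\operatorname{sgn}(0)=1$.

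#### 2.1.2 Potential outcome framework and model

As in [12], we assume consistency (A1), no unmeasured confounders (A2) and positivity (A3), so that regressions identify mean potential outcomes. We make two further assumptions.

- *A4. Bounded linear model.* For each $j$,
$$\mathbb E(Y_j\mid X=x,A=a)=x^\top\alpha_j+a\,x^\top\beta_j,$$
where $|x^\top\alpha_j|\le1$ and $|x^\top\beta_j|\le1$ on the support of $P$.

Orient the contrasts so that larger is better: $D_1=X^\top\beta_1$, and $D_j=-X^\top\beta_j$ for $j\ge2$. Let $\mathcal W$ be the probability simplex in $\mathbb R^J$. For $w\in\mathcal W$,
$$w^\top D=X^\top\theta(w),\qquad \theta(w)=w_1\beta_1-\sum_{j\ge2}w_j\beta_j .$$

- *A5. Smoothness of order $s$, with constant $M\ge1$.* For every $w\in\mathcal W$ and $\chi\in\{1,D_1,\dots,D_J\}$, the function
$$F(t)=\mathbb E\{\chi\operatorname{sgn}(w^\top D+t)\}$$
has $\ell=\lceil s\rceil-1$ derivatives bounded by $M$, and $|F^{(\ell)}(t)-F^{(\ell)}(t')|\le M|t-t'|^{s-\ell}$. For $s=0$ nothing is assumed.

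The case $s=1$ amounts to a uniform bound on the densities of the $w^\top D$. The case $s=2$ is a quantitative form, in the intercept only, of the twice differentiability assumed in [12]. Put $\gamma=\min(s,1)$. Taking $\chi=1$ gives
$$P(|w^\top D+t|\le r)\le Mr^\gamma\qquad(w\in\mathcal W,\ t\in\mathbb R,\ r>0).\tag{1}$$

#### 2.1.3 Define menus and their loss

A regime is a measurable function $\pi$ with values in $[-1,1]$. It gives treatment $1$ with probability $\{1+\pi(x)\}/2$. Its values are
$$V_j(\pi)=\mathbb E\{X^\top\alpha_j+\pi(X)X^\top\beta_j\}.$$
For bounds $\nu=(\nu_2,\dots,\nu_J)$, the efficient frontier is
$$V^*(\nu)=\sup\{V_1(\pi):V_j(\pi)\le\nu_j\text{ for all }j\ge2\}.$$
We say that $\nu$ has *slack* $\zeta$ if some regime satisfies $V_j(\pi)\le\nu_j-\zeta$ for all $j\ge2$. It is *feasible* if it has slack $0$. Scalars are added to vectors coordinatewise.

When no $w^\top D$ has an atom at zero, the supremum at a feasible $\nu$ is attained by a linear regime $\operatorname{sgn}\{x^\top\theta(w)\}$ (Lemma A.1). This covers every $s>0$ and all our examples. The benchmark is then the optimal linear regime, as in [12].

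The loss of $\pi$ at a feasible $\nu$ is
$$L_P(\pi,\nu)=\max\Big[V^*(\nu)-V_1(\pi),\ \max_{j\ge2}\{V_j(\pi)-\nu_j\}\Big].$$
A *menu* is a family $\{\widehat\pi_\nu\}$ of regimes computed from the data. Its error is the supremum of $L_P(\widehat\pi_\nu,\nu)$ over feasible $\nu$.

### 2.2 Two easier problems

The next statement is included for comparison. It follows from standard arguments, namely contraction [8] and exponential weights [5], the latter used as in [1, 2]. Let $\widehat V^*$ be the frontier with $\mathbb P_n$ in place of $P$.

**Proposition 2.1.** *Assume A4, with known coefficients. Let $\delta\in(0,1)$ and $\epsilon=C\sqrt{\log(J/\delta)/n}$, where $C$ is a sufficiently large absolute constant.*

1. *With probability at least $1-\delta$, for all $\nu$,*
$$V^*(\nu-\epsilon)-\epsilon\le\widehat V^*(\nu)\le V^*(\nu+\epsilon)+\epsilon .$$
2. *There is a menu such that, for each fixed feasible $\nu$, $\Pr\{L_P(\widehat\pi_\nu,\nu)\le\epsilon\}\ge1-\delta$.*

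The proof is in Appendix B.

### 2.3 Lower bound for the whole frontier

Define
$$\omega=\max(s,1+\gamma),\qquad\lambda=\omega+1-\gamma/2,\qquad J_n=n^{1/\lambda},\qquad\Lambda=\log(eJ/J_n),$$
and
$$\psi=\begin{cases}J^{1/2-\gamma/4}\,n^{-1/2}&\text{if }J\le J_n,\\[2pt](\Lambda/n)^{\omega/(2\lambda)}&\text{if }J>J_n.\end{cases}$$

| Smoothness | $J_n$ | $\psi$ for $J\le J_n$ | $\psi$ for $J>J_n$ |
|---|---|---|---|
| $0\le s\le1$ | $n^{2/(4+s)}$ | $J^{1/2-s/4}n^{-1/2}$ | $(\Lambda/n)^{(1+s)/(4+s)}$ |
| $1\le s\le2$ | $n^{2/5}$ | $J^{1/4}n^{-1/2}$ | $(\Lambda/n)^{2/5}$ |
| $s\ge2$ | $n^{2/(2s+1)}$ | $J^{1/4}n^{-1/2}$ | $(\Lambda/n)^{s/(2s+1)}$ |

Table 1: The rate $\psi$.

The effective number of outcomes is $k_*=J$ if $J\le J_n$, and $k_*=(n/\Lambda)^{1/\lambda}$ otherwise. If $n\ge\log(eJ)$, then
$$1\le k_*\le J,\qquad\psi\le k_*^{-\omega/2},\qquad\psi^2\le\frac{k_*^{1-\gamma/2}\log(eJ/k_*)}{n}\le2\psi^2.\tag{2}$$
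For $J\le J_n$ this follows from $n\ge J^\lambda$. For $J>J_n$ it follows from $\psi=k_*^{-\omega/2}$ and $\log(eJ/k_*)=\Lambda+\lambda^{-1}\log\Lambda$.

**Theorem 2.2.** *Let $s\ge0$. There are an absolute constant $J_0$, and constants $c,M_0>0$ depending only on $s$, with the following property. For every $J\ge J_0$ and $n\ge\log(eJ)$ there exist*

1. *regression coefficients, with $p=J$;*
2. *a finite family $\mathcal P$ of covariate distributions satisfying A4 and A5 with $M=M_0$;*
3. *a finite set $\mathcal N$ of bounds, each with slack $1/42$ under every $P\in\mathcal P$;*

*such that every menu computed from a balanced randomized trial with independent standard normal errors satisfies*
$$\max_{P\in\mathcal P}\ \Pr\Big\{\max_{\nu\in\mathcal N}L_P(\widehat\pi_\nu,\nu)\ge c\psi\Big\}\ge\frac12 .$$
*The menu may use the true coefficients, and its regimes may be nonlinear and randomized.*

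The distributions are constructed in Section 3, and the proof is in Appendix C. The theorem covers the estimator of [12] with any bandwidth and barrier parameter. The constant slack shows that the difficulty does not come from barely feasible bounds.

### 2.4 Estimation of the menu

Let $\widehat\alpha_j,\widehat\beta_j$ be fixed coefficients, or estimates from an independent sample on which we condition. Suppose that, on the support of $P$ and for all $j$,
$$|x^\top(\widehat\alpha_j-\alpha_j)|\le\rho,\qquad|x^\top(\widehat\beta_j-\beta_j)|\le\rho,\qquad\rho\le\min(1,M\psi).\tag{3}$$
Define $\widehat\theta(w)$ from the $\widehat\beta_j$ as before.

For example, suppose each outcome has a bounded number of prespecified bounded regressors, with second-moment matrix bounded below and sub-Gaussian errors. If $\log J/n$ is small, least squares on half of the trial gives $\rho=O_p(\sqrt{\log J/n})=O_p(\psi)$. Thus (3) holds with high probability for large $M$. The examples in Theorem 2.2 are of this kind, with one regressor per outcome.

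Let $\phi$ be the even kernel with Fourier transform
$$\widetilde\phi(\xi)=e^{-\xi^2/2}\sum_{i=0}^{r-1}\frac{(\xi^2/2)^i}{i!},\qquad r=\max(1,\lceil s/2\rceil).$$
It integrates to one, and its moments of orders $1,\dots,2r-1$ vanish. For $s\le2$ it is the Gaussian kernel. Put
$$K(y)=2\int_0^y\phi(u)\,du,\qquad h=\psi^{1/\omega},\qquad\mathcal W_N=\{w\in\mathcal W:Nw\in\mathbb Z^J\}.$$
Table 2 specifies a set of candidate weights, a function $\mathcal K$, and a regime $\pi_w$ for each candidate.

| Smoothness | Candidates | $\mathcal K(y)$ | $\pi_w(x)$ |
|---|---|---|---|
| $0\le s<1$ | $\mathcal W$ | $K(y/h)$ | $K\{x^\top\widehat\theta(w)/h\}$ |
| $1\le s<2$ | $\mathcal W_N$, $N=\lceil1/\psi\rceil$ | $\operatorname{sgn}(y)$ | $\operatorname{sgn}\{x^\top\widehat\theta(w)\}$ |
| $s\ge2$ | $\mathcal W$ | $K(y/h)$ | $\operatorname{sgn}\{x^\top\widehat\theta(w)\}$ |

Table 2: The estimator.

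The estimated values are
$$\widehat V_j(w)=\mathbb P_n\big[X^\top\widehat\alpha_j+X^\top\widehat\beta_j\,\mathcal K\{X^\top\widehat\theta(w)\}\big].$$
Given a tolerance $\eta$, let $\widehat\pi_\nu=\pi_{\widehat w}$, where the candidate $\widehat w$ solves
$$\max_w\ \widehat V_1(w)\quad\text{subject to}\quad\widehat V_j(w)\le\nu_j+\eta,\quad j=2,\dots,J.\tag{4}$$
If (4) is infeasible, choose any candidate. For $s=2$, $\widehat V_j$ is the value estimator of [12]. We search over $\widehat\theta(\mathcal W)$ instead of the Euclidean unit sphere.

### 2.5 Rate of convergence of the menu

**Theorem 2.3.** *Assume A4, A5, (3) and $n\ge\log(eJ)$. Let $\delta\in(0,1)$ and*
$$\eta=C\{\psi+\sqrt{\log(1/\delta)/n}\},$$
*where $C$ is a sufficiently large constant depending only on $s$ and $M$. With probability at least $1-\delta$,*
$$L_P(\widehat\pi_\nu,\nu)\le2\eta\quad\text{for all feasible }\nu.$$

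The proof is in Appendix D. For $M\ge M_0$ and $J\ge J_0$, Theorems 2.2 and 2.3 show that $\psi$ is the minimax rate in probability, including its logarithmic factor. For $s\ge1$ it is attained by deterministic linear regimes.

**Corollary 2.4.** *On the event of Theorem 2.3, the following holds for every $\nu$ with slack $\zeta\ge2\eta$. The regime $\widehat\pi_{\nu-2\eta}$ satisfies the bounds $\nu$ exactly, and its primary value is at least $V^*(\nu)-2\eta-4\eta/\zeta$.*

## 3 A least favorable example

### 3.1 Design

Fix an even $C^\infty$ density $f$ that is supported in $[-4,4]$ and positive on $[-3,3]$. Fix a $C^\infty$ function $G$ supported in $[-1/8,1/8]$, with $0\le G\le G(0)=1$. In this section and Appendix C, $k$ is an integer and $h=k^{-1/2}$. Put
$$(\sigma,m)=\begin{cases}(h,\ h^s/2)&\text{if }s<1,\\(1,\ 1/2)&\text{if }s\ge1,\end{cases}\qquad q=\frac{mh}{\sigma}=\frac{h^\gamma}{2}.$$

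Under the baseline distribution $P_0$ there are two types of patient.

- *Type I*, with probability $m$. The vector $W$ is uniform on $\{-1,1\}^{J-2}$, the variable $R$ is independent of $W$ with density $\sigma^{-1}f(r/\sigma)$, and
$$21D=(R+1,\ R-1,\ R+3W_1,\dots,R+3W_{J-2}).$$
- *Type II*, with probability $1-m$. The variable $R$ has density $f$, and
$$21D=(R+17,\ R-1,\dots,R-1).$$

Take $X=D$ and $\alpha_j=0$. Take $\beta_1=e_1$ and $\beta_j=-e_j$ for $j\ge2$, where the $e_j$ are the coordinate vectors. Then A4 holds, and $X$ determines the type, $R$ and, for type I, $W$.

For a $k$-subset $S\subset\{1,\dots,J-2\}$, let $Z_S=h\sum_{l\in S}W_l$. Let $w^S$ put weight $1/3$ on each of the first two outcomes, and weight $1/(3k)$ on outcome $2+l$ for each $l\in S$. Then $21(w^S)^\top D$ equals $R+hZ_S$ for type I and $R+5>0$ for type II. Put $\pi_S=\operatorname{sgn}\{(w^S)^\top D\}$.

For a $k$-subset $T$ and a small $\tau>0$, define $P_T$ by changing the conditional density of $R$ given $W$, for type I only, to
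$$\sigma^{-1}\big\{f(r/\sigma)-\tau G'(r/h+Z_T)\,\mathbb I(|Z_T|\le2)\big\}.\tag{5}$$
Write $\mathbb E_0$ and $\mathbb E_T$ for the corresponding expectations. The bounds attached to $S$ are
$$\nu^S_j=\tau qh-\mathbb E_0(D_j\pi_S),\qquad j=2,\dots,J.$$
They do not depend on $T$.

### 3.2 Summary of its properties

The change (5) moves mass of order $\tau q$ across the decision boundary of $\pi_T$. That mass travels only a distance of order $h$. So the values of $\pi_T$ change by order $\tau q$, while the frontier moves by at most $\tau qh$.

An accurate menu must correct its entry at $\nu^T$ for this change, and must not make a correction of that size at the entries far from $T$. The menu therefore reveals $T$. The correction is measured by
$$\Psi_S(\pi)=\frac{21}{4\tau q}\,\mathbb E_0\{(D_1-D_2)(\pi_S-\pi)\},$$
which can be computed without knowing $T$.

**Lemma 3.1.** *There are absolute constants $\kappa_0,C_1>0$ such that the following holds if $\kappa\le\kappa_0$ and $\max(h,\tau)\le\kappa^2$. For all $k$-subsets $S$ and $T$:*

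1. *$P_T$ is a probability distribution and $\mathrm{KL}(P_T\|P_0)\le C_1\tau^2q$;*
2. *if $\tau\le h^{s-\gamma}$, then $P_T$ satisfies A5 with a constant $M_0$ depending only on $s$;*
3. *$\nu^S$ has slack $1/42$ under $P_T$;*
4. *if $L_{P_T}(\pi,\nu^S)\le\kappa^2q\min(h,\tau)$, then*
$$\big|\Psi_S(\pi)-\Omega_{S,T}\big|\le C_1\kappa,\qquad\text{where }\ \Omega_{S,T}=\mathbb E\{G(Z_T-Z_S)\,\mathbb I(|Z_T|\le2)\}.$$

The last expectation is over uniform $W$. The proof is in Appendix C.

## 4 Conclusion

An efficient frontier can be estimated much more accurately than it can be implemented. With many outcomes, the unknown covariate distribution alone forces a menu to have error of order $\psi$ at some bounds. With accurate outcome regressions, this order is attained. For $s=2$, the kernel value estimator of [12] gives an optimal menu once its index is restricted and its bandwidth and tolerance are chosen as above.

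The estimator uses $s$ and $M$ and requires a global solution of (4). We do not address adaptation or computation. For $s<1$ its regimes are randomized, and we do not determine the best rate for deterministic linear regimes in that range. If the regressions cannot be estimated as accurately as (3) requires, the lower bound remains valid but need not be sharp.

## A Attaining a vector of values

Put $U_j(\pi)=\mathbb E(D_j\pi)$. Call $u\in\mathbb R^J$ *admissible* if $w^\top u\le\mathbb E|w^\top D|$ for all $w\in\mathcal W$. Every $U(\pi)$ is admissible.

**Lemma A.1.** *Let $D$ be bounded and $u$ admissible.*

1. *For the Gaussian kernel and any $h>0$, some $w\in\mathcal W$ satisfies*
$$U\{K(w^\top D/h)\}\ge u-Ch\,\mathbb Ee^{-|w^\top D|/h},$$
*where $C$ is absolute.*
2. *Some regime satisfies $U(\pi)\ge u$. If no $w^\top D$ has an atom at zero, it can be taken to be $\operatorname{sgn}(w^\top D)$ for some $w\in\mathcal W$.*
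3. *If $|D_j|\le1$ and (1) holds with $\gamma=1$, then some $w\in\mathcal W_N$ satisfies $U\{\operatorname{sgn}(w^\top D)\}\ge u-8M/N$.*

*Proof.* For part 1, minimize
$$\mathbb E\int_0^{w^\top D}K(y/h)\,dy-w^\top u$$
over $\mathcal W$. The gradient is $g=U\{K(w^\top D/h)\}-u$. At a minimizer, the first-order condition and admissibility give, for every $j$,
$$g_j\ge w^\top g\ge-\mathbb E\{|w^\top D|-w^\top D\,K(w^\top D/h)\}.$$
The Gaussian tail bound gives $|y|-yK(y/h)\le Che^{-|y|/h}$.

For part 2, let $h\to0$ in part 1 and take a weak limit of the regimes in $L^2(P)$. Along a further subsequence the minimizers $w_h$ converge to some $w$. If $P(w^\top D=0)=0$, then $K(w_h^\top D/h)\to\operatorname{sgn}(w^\top D)$ almost surely.

Part 3 is an exchange argument of Frank–Wolfe type; compare [4]. Let $w$ minimize $\mathbb E|w^\top D|-w^\top u$ over $\mathcal W_N$, and put $g=U\{\operatorname{sgn}(w^\top D)\}-u$. If $w_i>0$, then $w+(e_j-e_i)/N\in\mathcal W_N$. Apply
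$$|y+z|\le|y|+z\operatorname{sgn}(y)+2|z|\,\mathbb I(|y|\le|z|)$$
with $y=w^\top D$ and $z=(D_j-D_i)/N$. Minimality and (1) give $0\le(g_j-g_i)/N+8M/N^2$. Averaging over $i$ with weights $w_i$ yields $g_j\ge w^\top g-8M/N$. Finally, $w^\top g\ge0$ by admissibility. ∎

## B Proof of Proposition 2.1

Orient the main effects like the contrasts: $b_1=X^\top\alpha_1$, and $b_j=-X^\top\alpha_j$ for $j\ge2$. Put $\varphi_w=w^\top b+|w^\top D|$. By Lemma A.1, some regime satisfies $(V_1,-V_2,\dots,-V_J)\ge v$ if and only if $w^\top v\le P\varphi_w$ for all $w\in\mathcal W$. The same holds with $\mathbb P_n$ in place of $P$.

Symmetrization and the contraction inequality [8, Theorem 4.12] bound $\mathbb E\sup_w|(\mathbb P_n-P)\varphi_w|$ by a constant times the expected maximum of $2J$ bounded Rademacher averages. By the bounded differences inequality, the supremum is therefore at most $\epsilon$ with probability at least $1-\delta$. This proves part 1.

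For part 2 we may assume $\epsilon\le1$ and $\nu\in[-2,2]^{J-1}$, and we allow the absolute constant to grow. From the first half of the sample compute $v=(\widehat V^*(\nu+\epsilon),-\nu-\epsilon)$. On the event above, $v_1\ge V^*(\nu)-\epsilon$ and $w^\top v\le P\varphi_w+\epsilon$ for all $w$.

On the remaining $n'$ observations run exponential weights [5], with weights $w^i$ and bounded loss vectors
$$g^i=b(X^i)+D(X^i)\operatorname{sgn}\{(w^i)^\top D(X^i)\}-v.$$
Its regret bound is
$$\min_j\sum_ig^i_j\ge\sum_i(w^i)^\top g^i-C\sqrt{n'\log J}.$$
The conditional mean of $(w^i)^\top g^i$ given the past is $P\varphi_{w^i}-(w^i)^\top v\ge-\epsilon$. Apply Azuma's inequality to the $J+1$ sums in the last display. With probability at least $1-\delta$, the regime $n'^{-1}\sum_i\operatorname{sgn}\{(w^i)^\top D\}$ has oriented values at least $v-C\epsilon$. Replacing $\delta$ by $\delta/2$ finishes the proof. ∎

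## C Proof of Theorem 2.2

### C.1 Proof of Lemma 3.1

Constants $C$ are absolute here, except in part 2.

*Part 1.* The perturbation in (5) integrates to zero. It is supported in $|r|\le3h\le3\sigma$, where $f(r/\sigma)$ is bounded below. Hence, for small $\kappa_0$,
$$|dP_T/dP_0-1|\le C\tau\le1/2.\tag{6}$$
The left side vanishes unless the patient is of type I and $|R+hZ_T|\le h/8$. This event has $P_0$-probability at most $Cq$. So the $\chi^2$ divergence, and with it the Kullback–Leibler divergence, is at most $C\tau^2q$.

*Part 2.* Condition on the type and on $W$. Then $21w^\top D=R+y$ with $y$ constant, and $\chi=a_0+a_1R$ with $|a_0|,|a_1|\le1$. Up to an additive constant, $F(t)$ is twice an average of integrals of $a_0+a_1r$ against the conditional density over $\{r\ge-y-21t\}$.

Split this into the contributions of type II, of the baseline for type I, and of the perturbation. For $0\le i\le\lceil s\rceil$, their $i$th derivatives are bounded by $C$, $Cm\sigma^{-i}$ and $C\tau qh^{-i}$, respectively. Interpolating between orders $\lceil s\rceil-1$ and $\lceil s\rceil$ shows that A5 holds with constant
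$$C(1+m\sigma^{-s}+\tau qh^{-s}).$$
Here $m\sigma^{-s}=1/2$ and $\tau qh^{-s}\le1/2$.

*Part 3.* Change $\pi_S$ from $1$ to $-1$ on type II. Under $P_0$ this lowers each $V_j$, $j\ge2$, by $2(1-m)/21\ge1/21$. Passing to $P_T$ changes each value by at most $C\tau q\le1/42$. Since $\nu_j^S$ exceeds the $P_0$-value $V_j(\pi_S)$, the slack is at least $1/42$.

*Part 4.* Put $\epsilon=\kappa^2q\min(h,\tau)$ and $\Delta=\tau qh$, so that $\Delta\le\epsilon$. For type I, (5) gives
$$P_T(R>r\mid W)-P_0(R>r\mid W)=\frac{\tau h}{\sigma}\,G(r/h+Z_T)\,\mathbb I(|Z_T|\le2).\tag{7}$$
The function $|w^\top D|$ is $1$-Lipschitz in $R$. Integration by parts and (7) therefore give
$$\big|\mathbb E_T|w^\top D|-\mathbb E_0|w^\top D|\big|\le\Delta\qquad(w\in\mathcal W).\tag{8}$$

Let $u=\mathbb E_0(D\pi_S)$. By (8), $u-\Delta$ is admissible under $P_T$. Lemma A.1 then gives $V^*(\nu^S)\ge u_1-\Delta$ under $P_T$. So if $L_{P_T}(\pi,\nu^S)\le\epsilon$, then
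$$g_j:=\mathbb E_T(D_j\pi)-u_j\ge-2\epsilon\qquad\text{for all }j.$$
Take $w=w^S$. The identity $|y|-y\pi=|y|\,|\operatorname{sgn}(y)-\pi|$ and (8) give
$$w^\top g+\mathbb E_T\big(|w^\top D|\,|\pi-\pi_S|\big)=\mathbb E_T|w^\top D|-\mathbb E_0|w^\top D|\le\epsilon .$$
Since $w_1=w_2=1/3$, it follows that $g_1,g_2\le7\epsilon$. Consequently
$$|g_1-g_2|\le9\epsilon,\qquad\mathbb E_T\big(|w^\top D|\,|\pi-\pi_S|\big)\le3\epsilon.\tag{9}$$

Split type I according to whether $|R+hZ_S|\le\kappa h$. By (6), (9) and $\epsilon\le\kappa^2qh$,
$$\mathbb E_0\{|\pi-\pi_S|\,\mathbb I(\text{type I})\}\le C\kappa q+\frac{C\epsilon}{\kappa h}\le C\kappa q.$$
Using (6) again, $|(\mathbb E_T-\mathbb E_0)(\pi-\pi_S)|\le C\kappa\tau q$. Also, (7) at $r=-hZ_S$ gives $(\mathbb E_T-\mathbb E_0)\pi_S=2\tau q\,\Omega_{S,T}$.

The two distributions differ only on type I, where $D_1-D_2=2/21$. Therefore
$$\mathbb E_0\{(D_1-D_2)(\pi_S-\pi)\}=g_2-g_1+\frac2{21}(\mathbb E_T-\mathbb E_0)\pi=\frac{4\tau q}{21}\,\Omega_{S,T}+O(\kappa\tau q).$$
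The last step uses (9) and $\epsilon\le\kappa^2\tau q$. ∎

### C.2 Proof of the theorem

Fix an absolute $\kappa\le\kappa_0$ with $\kappa^2\le1/8$ and $C_1\kappa\le1/16$. Put
$$k_0=\lceil\kappa^{-4}\rceil,\qquad J_0=64k_0,\qquad k=\max(k_0,\lceil k_*/32\rceil),\qquad d=\lfloor(J-2)/k\rfloor.$$
Then $h\le\kappa^2$ and $d\ge16$. Moreover $k$ is within absolute constant factors of $k_*$, and $\log d\ge c\log(eJ/k_*)$.

*Packing.* Take $k$ disjoint blocks of size $d$ in $\{1,\dots,J-2\}$. Consider the $d^k$ sets with one element in each block. A given set agrees with at most $2^kd^{k/2}$ of these sets in $k/2$ or more blocks. Greedy selection thus gives a family $\mathcal S$ with
$$|S\triangle T|\ge k\quad(S\ne T),\qquad|\mathcal S|\ge2^{-k}d^{k/2}\ge d^{k/4}.$$
Set
$$\tau=\kappa^2\min\Big\{h^{s-\gamma},\ \sqrt{k\log d/(nq)}\Big\},\qquad\epsilon=\kappa^2q\min(h,\tau).$$
Let $\mathcal P=\{P_T:T\in\mathcal S\}$ and $\mathcal N=\{\nu^S:S\in\mathcal S\}$. Lemma 3.1 gives the required smoothness and slack.

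*Recovering $T$.* Chebyshev's inequality gives $\Omega_{T,T}\ge3/4$. For $S\ne T$, the variable $(Z_T-Z_S)/h$ is a sum of at least $k$ independent signs. Its atoms are spaced by $2$, and each has probability at most $k^{-1/2}$. Hence
$$\Omega_{S,T}\le\Pr(|Z_T-Z_S|\le1/8)\le(\sqrt k/8+1)k^{-1/2}\le1/4.$$
Let $\widehat T$ maximize $\Psi_S(\widehat\pi_{\nu^S})$ over $S\in\mathcal S$. By part 4 of Lemma 3.1, $\widehat T=T$ whenever the loss under $P_T$ is at most $\epsilon$ throughout $\mathcal N$.

*Information.* The conditional law of $(A,Y)$ given $X$ does not depend on $T$. So the divergence between the laws of the whole trial under $P_T$ and $P_0$ is at most
$$C_1n\tau^2q\le\frac{k\log d}{16}\le\frac14\log|\mathcal S|.$$
By Fano's inequality, for some $T$ the probability that $\widehat T\ne T$ is at least $3/4-\log2/\log|\mathcal S|\ge1/2$. On that event the loss exceeds $\epsilon$ at some $\nu\in\mathcal N$.

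Finally, $q=h^\gamma/2$ and (2) give
$$\epsilon\ge c\min\Big\{h^{1+\gamma},\ h^s,\ \sqrt{h^\gamma k\log d/n}\Big\}=c\min\Big\{k^{-\omega/2},\ \sqrt{k^{1-\gamma/2}\log d/n}\Big\}\ge c'\psi.\qquad∎$$

## D Proof of Theorem 2.3 and Corollary 2.4

Constants now depend only on $s$ and $M$, and $h=\psi^{1/\omega}\le1$. Let $\widehat D$ be the oriented contrasts formed from the $\widehat\beta_j$. By (1), (3) and $\rho\le Mh$,
$$|\widehat D_j|\le2,\qquad P(|w^\top\widehat D|\le r)\le C(r+h)^\gamma\quad(w\in\mathcal W,\ r>0).\tag{10}$$

### D.1 Related maximal inequalities

We use Bernstein's maximal inequality [15, Lemma 19.33]. If $\mathcal G$ is a finite class with $|g|\le b$ and $Pg^2\le v$ for all $g\in\mathcal G$, then
$$\mathbb E\max_{g\in\mathcal G}|(\mathbb P_n-P)g|\le C\Big\{\sqrt{v\log(2|\mathcal G|)/n}+b\log(2|\mathcal G|)/n\Big\}.\tag{11}$$

For real $k\ge1$ define
$$H(k)=\begin{cases}k\log(eJ/k)&\text{if }k\le J,\\J\log(ek/J)&\text{if }k>J,\end{cases}\qquad\varepsilon(k)=\sqrt{k^{-\gamma/2}H(k)/n}.$$
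The function $H$ is increasing and $H(k)/k$ is decreasing. Since $|\mathcal W_N|=\binom{J+N-1}{N}$, we have
$$\log(2J|\mathcal W_N|)\le CH(N)\le C(1+N/k)H(k).\tag{12}$$

The next lemma controls one scale of the kernel. It combines Maurey's sampling of a convex combination [11] with the Poisson estimator of an exponential; see [3]. The resulting representation is exact, so no approximation error remains to be chained. This is what keeps the logarithm sharp.

**Lemma D.1.** *Let $B(y)=K(y)-K(y/2)$. Under (10), for $1\le k\le h^{-2}$,*
$$\mathbb E\max_j\sup_{w\in\mathcal W}\big|(\mathbb P_n-P)\{\widehat D_jB(\sqrt k\,w^\top\widehat D)\}\big|\le C\{\varepsilon(k)+H(k)/n\}.$$

*Proof.* We have $K(y)=\pi^{-1}\int\widetilde\phi(\xi)\,\xi^{-1}\sin(\xi y)\,d\xi$, where $\pi$ denotes the constant in this proof. Hence
$$B(y)=\int b(\xi)e^{\mathrm i\xi y}\,d\xi,\qquad b(\xi)=\frac{\widetilde\phi(\xi)-\widetilde\phi(2\xi)}{\mathrm i\pi\xi}.$$
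The function $b$ is smooth, and $(1+|\xi|)|b(\xi)|+|b'(\xi)|\le Ce^{-\xi^2/4}$.

For a list $I=(I_1,\dots,I_N)$ of outcome indices, put
$$z_l=\frac{\widehat D_{I_l}}{32\sqrt k},\qquad B_I=\int b(\xi)\prod_{l=1}^N(1+\mathrm i\xi z_l)\,d\xi.$$
This is a real function of the covariate. For $N=0$ it equals $B(0)=0$. For $N\ge1$ it depends on $I$ only through the vector of frequencies $w_I\in\mathcal W_N$.

Let $N$ be Poisson with mean $32k$, and let the $I_l$ be independent draws from $w$. The product then has mean $\exp(\mathrm i\xi\sqrt k\,w^\top\widehat D)$. Its modulus is at most $\{1+\xi^2/(256k)\}^{N/2}$, and the square of this bound has mean $e^{\xi^2/8}$. By Fubini's theorem,
$$B(\sqrt k\,w^\top\widehat D)=\mathbb E_{N,I}B_I.\tag{13}$$
By the Cauchy–Schwarz inequality, the same computation shows that
$$\Gamma_N=\int e^{-\xi^2/4}\{1+\xi^2/(256k)\}^{N/2}\,d\xi\quad\text{satisfies}\quad\mathbb E\,\Gamma_N^2\le C.$$

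Next we bound $B_I$ for $N\ge1$. Put $Z=\sum_lz_l=Nw_I^\top\widehat D/(32\sqrt k)$, and write the product as $e^{\mathrm i\xi Z}\Theta(\xi)$. Then
$$\left|\frac{\Theta'(\xi)}{\Theta(\xi)}\right|=\left|\sum_l\frac{\xi z_l^2}{1+\mathrm i\xi z_l}\right|\le\frac{|\xi|N}{k}.$$
Bounding the integral directly, and also after one integration by parts, gives
$$|B_I|\le C(1+N/k)\,\Gamma_N\min(1,|Z|^{-1}).$$
With $t=32\sqrt k/N$, (10) yields
$$P\min(1,Z^{-2})=\int_0^1P(|w_I^\top\widehat D|\le tu^{-1/2})\,du\le C(t+h)^\gamma\le Ck^{-\gamma/2}(1+k/N).$$
For fixed $N\ge1$, (11) and (12) now give
$$\mathbb E\max_{j,I}|(\mathbb P_n-P)(\widehat D_jB_I)|\le C\,\Gamma_N(1+N/k)^2(1+k/N)^{1/2}\{\varepsilon(k)+H(k)/n\}.$$

The law of $N$ does not depend on $w$. By (13), the quantity in the lemma is at most the mean of this bound over $N$. Each moment of $N/k$ is bounded, and $\mathbb E\{(k/N)\mathbb I(N\ge1)\}\le2k\,\mathbb E(N+1)^{-1}\le1/16$. The Cauchy–Schwarz inequality finishes the proof. ∎

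**Lemma D.2.** *In each row of Table 2,*
$$\mathbb E\max_j\sup_w|\widehat V_j(w)-\mathbb E\widehat V_j(w)|\le C\psi,$$
*where $w$ ranges over the candidates.*

*Proof.* By (2),
$$\varepsilon(k)^2\le2\psi^2(k/k_*)^{1/2}\log(ek_*/k)\qquad(1\le k\le k_*).\tag{14}$$
The range $k_*<k\le h^{-2}$ is nonempty only if $J\le J_n$. In that case $k_*=J$ and
$$\varepsilon(k)^2=\psi^2(J/k)^{\gamma/2}\log(ek/J)\qquad(k>J).\tag{15}$$
Taking $k=1$ in (14) gives $\sqrt{\log(eJ)/n}\le C\psi$. This bounds the contribution of the main effects.

Suppose first that $s=0$ and $J\le J_n$. Then $K$ is monotone, so the functions $K(w^\top\widehat D/h)$ form a bounded VC-subgraph class of index at most $J+2$. For each $j$, the uniform entropy bound gives an expected supremum of at most $C\sqrt{J/n}=C\psi$ [16, Theorems 2.6.7 and 2.14.1]. By bounded differences, the maximum over $j$ adds at most $C\sqrt{\log J/n}$.

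In all other cases, (14) and (15) show that $\varepsilon(k)\le C\psi$ on $[1,h^{-2}]$. They also show that the sum of $\varepsilon(k)$ over any progression of ratio $4$ in this interval is at most $C\psi$. Moreover, on this interval,
$$H(k)/n=\varepsilon(k)^2k^{\gamma/2}\le C\varepsilon(k)\,\psi h^{-\gamma}\le C\varepsilon(k).$$
Let $l_0$ be the least integer with $2^{l_0}h>1$. Then
$$K(y/h)=\sum_{l=0}^{l_0-1}B\{y/(2^lh)\}+K\{y/(2^{l_0}h)\}.$$
By Lemma D.1 with $k=(2^lh)^{-2}$, the sum contributes at most $C\psi$.

For the last term, expand the entire function $K$ as $K(y)=\sum_ra_ry^r$. The function $\widehat D_j(w^\top\widehat D)^r$ lies in the convex hull of $J^{r+1}$ monomials, each bounded by $2^{r+1}$. Hoeffding's maximal inequality therefore bounds the contribution by
$$C\sum_r|a_r|\,2^{r+1}\sqrt{(r+1)\log(2J)/n}\le C\psi.$$

This proves the lemma when $\mathcal K(y)=K(y/h)$. If $1\le s<2$, it remains to add the functions
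$$\widehat D_j\{\operatorname{sgn}(w^\top\widehat D)-K(w^\top\widehat D/h)\},\qquad w\in\mathcal W_N,\quad N=\lceil h^{-2}\rceil.$$
They are bounded. By (10) and the Gaussian tail, their second moments are at most $Ch$. By (11) and (12) they contribute at most $C\varepsilon(h^{-2})\le C\psi$. ∎

### D.2 Proof of the theorem

For $s\ge1$, (1) and (3) give
$$P\{\operatorname{sgn}(w^\top\widehat D+t)\ne\operatorname{sgn}(w^\top D+t)\}\le M\rho\qquad(w\in\mathcal W,\ t\in\mathbb R).\tag{16}$$

*Approximation.* We claim that for every regime $\pi$ there is a candidate $w$ with
$$U(\pi_w)\ge U(\pi)-C\psi.\tag{17}$$
For $s\ge2$ this follows from part 2 of Lemma A.1 and (16). For $1\le s<2$ it follows from part 3 and (16). For $s<1$, apply part 1 to $\widehat D$ with $u=\mathbb E(\widehat D\pi)$. By (10), the error there is at most
$$Ch\int_0^\infty e^{-y}P(|w^\top\widehat D|\le hy)\,dy\le Ch^{1+s}=C\psi.$$
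Returning from $\widehat D$ to $D$ in the values costs at most $2\rho$.

*Bias.* If $s<2$, the regime evaluated is the regime deployed, so $|\mathbb E\widehat V_j(w)-V_j(\pi_w)|\le2\rho$. If $s\ge2$, use
$$K(y/h)=\int\operatorname{sgn}(y+hu)\,\phi(u)\,du.$$
Let $F$ be the function in A5 with $\chi=D_j$. By (3), (16), Taylor's theorem and the vanishing moments of $\phi$,
$$|\mathbb E\widehat V_j(w)-V_j(\pi_w)|\le C\rho+\Big|\int\{F(hu)-F(0)\}\phi(u)\,du\Big|\le C(\rho+h^s)\le C\psi.$$

*Conclusion.* Combine the bias bound with Lemma D.2 and the bounded differences inequality. If the constant in $\eta$ is large enough, then the error in (17) is at most $\eta/2$, and with probability at least $1-\delta$,
$$\max_j\sup_w|\widehat V_j(w)-V_j(\pi_w)|\le\eta/2.$$
This event does not depend on $\nu$. Suppose it holds, and let $\pi$ satisfy the bounds $\nu$. The candidate in (17) is then feasible for (4), with estimated primary value at least $V_1(\pi)-\eta$. Hence
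$$V_1(\widehat\pi_\nu)\ge V_1(\pi)-\tfrac32\eta,\qquad V_j(\widehat\pi_\nu)\le\nu_j+\tfrac32\eta\quad(j\ge2).$$
Taking the supremum over $\pi$ proves the theorem. ∎

### D.3 Proof of the corollary

Mix an optimal regime for $\nu$ with a regime that has slack $\zeta$, giving the latter weight $2\eta/\zeta$. The mixture satisfies the bounds $\nu-2\eta$. Any two primary values differ by at most $2$, so $V^*(\nu-2\eta)\ge V^*(\nu)-4\eta/\zeta$. Now apply Theorem 2.3 at $\nu-2\eta$. ∎
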